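# Minimax Policy Learning from Surrogate-Loss Reductions with Unknown Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy learning is often reduced to weighted logistic classification, with weights given by a doubly robust score. Bennett and Kallus (2020) showed that correct specification of this reduction is a conditional moment restriction, and argued that solving it efficiently gives regret of order $1/n$. But the score is unknown, and the restriction depends on it. We determine how much the restriction is then worth. For binary outcomes, linear policies in $d$ dimensions, $s$-smooth regressions and a known or well-estimated design, the minimax regret has exact order

$$
n^{-1},\qquad n^{-\frac{2d+12s}{3d+8s}},\qquad n^{-\frac{(2+2s)d+6s}{(3+2s)d+4s}}
$$

when $d\le 4s$, $4s<d\le 4s+5$ and $d>4s+5$, respectively. The lower bound holds even in a fair-coin randomized trial. When $d>4s$, the optimal regret is polynomially smaller than both the minimax surrogate regret and the smoothed maximum score rate. In that range, minimizing the plug-in surrogate loss is polynomially suboptimal for every bounded, independently trained nuisance estimator. We attain the optimal rate by localizing second-order moment equations at the decision boundary.

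## 1 Introduction

Learning whom to treat requires comparing two outcomes of which only one is observed. A common solution gives each individual a score whose conditional mean is the treatment effect. One then trains a classifier with the sign of the score as label and its magnitude as weight. The doubly robust score is the usual choice because its mean is insensitive to errors in the nuisance functions. In a randomized trial, its mean is correct whatever outcome regression is used.

Bennett and Kallus (2020) studied what follows if the classifier's logistic loss is correctly specified. They found that this assumption defines a semiparametric model, in which moment methods can improve on loss minimization. Their analysis treats the score as observed. However, the assumption constrains the mean of the score's *absolute value*, and this depends on the true outcome regression even in a randomized trial. This raises the question of what regret correct specification permits when the score must be learned too.

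We answer this question for every smoothness and dimension, with no logarithmic gap. Correct specification lets individuals far from the decision boundary tell us where the boundary is. Their information depends on an unknown scale function, and errors in that scale matter more at greater distance. An optimal learner therefore extrapolates only over a limited range. Choosing this range produces three regimes, with transitions at $d=4s$ and $d=4s+5$.

We also find the minimax rate for the policy parameters, and a lower bound for the standard plug-in method. Together these show that, for rough regressions, the policy can be learned polynomially faster than the parameter that defines it.

### 1.1 Setting and Assumptions

We observe $n$ iid copies of $(X,T,Y)$. The context $X\in\mathcal X=[-1,1]^d$ has density $f$. The treatment $T$ and outcome $Y=Y(T)$ lie in $\{-1,1\}$, and $Y(t)\perp T\mid X$. Let $e_t(x)=P(T=t\mid X=x)$ and $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$. We call $(f,e_1)$ the *design*, and define

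$$
\tau=\tfrac12(\mu_1-\mu_{-1}),\qquad m=\tfrac12(\mu_1+\mu_{-1}),\qquad \tilde m=e_{-1}\mu_1+e_1\mu_{-1}.
$$

The regret of a policy $\pi:\mathcal X\to\{-1,1\}$, relative to the best unconstrained policy, is

$$
\mathrm{Regret}_J(\pi)=2\,\mathbb E\big[|\tau(X)|\,\mathbb 1\{\pi(X)\ne\operatorname{sign}\tau(X)\}\big].
$$

We identify $\theta=(\theta_0,\theta_{1:d})$ with the policy $\operatorname{sign}(g_\theta)$, where $g_\theta(x)=\theta_0+\theta_{1:d}^\top x$. The parameter space is

$$
\Theta=\{\lambda\eta:\lambda\in[\tfrac12,2],\ \eta\in\mathcal N\},\qquad \mathcal N=\{\eta:\|\eta_{1:d}\|=1,\ |\eta_0|\le\tfrac18\}.
$$

Here $\eta$ is the decision boundary and $\lambda$ is a scale that does not affect the policy.

For $s>0$ put $\ell=\lceil s\rceil-1$. The Hölder norm $\|G\|_s$ is the largest of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

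**Assumption 1 (Regularity).** For both $t$, we have $f\le\Lambda$, $fe_t\ge1/\Lambda$, $|\mu_t|\le3/4$ and $\|\mu_t\|_s,\|e_t\|_s\le\Lambda$.

We fix $s$, $d$ and any $\Lambda$ above a constant $\Lambda_0(s,d)$. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on these. All statements are for sufficiently large $n$.

### 1.2 Minimax Regret

For a model $\mathcal M$, the minimax regret is

$$
\inf_{\hat\pi}\ \sup_{P\in\mathcal M}\ \mathbb E_P[\mathrm{Regret}_J(\hat\pi)].
$$

The learner may use the sample and the design, and may return any policy. An efficiency bound describes the best variance of a regular estimator, if one exists. The minimax regret also tells us whether the corresponding rate can be reached uniformly over the model.

Revealing the design only strengthens our lower bounds, which carry over to every larger model, including observational ones with general outcomes. Our upper bounds allow the design to be estimated.

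### 1.3 Related Work

Surrogate-loss reductions were developed by Zhao et al. (2012) and Jiang et al. (2019), among others. For doubly robust weights, Zhao et al. (2019) give risk bounds and Liang et al. (2022) study root-$n$ inference under rate conditions on the nuisances. Fang, Ridder and Xie (2025) study efficient regret for penalized randomized rules. To our knowledge, the minimax regret in the model of Bennett and Kallus has not previously been determined.

There are two natural benchmarks that do not use correct specification. Empirical welfare maximization has regret $n^{-2/3}$ under the margin condition that holds here (Kitagawa and Tetenov, 2018). Smoothed maximum score methods have squared error $n^{-2k/(2k+1)}$ given smoothness of order $k$ at the boundary (Horowitz, 1992; Wu and Wang, 2021; Feng, Ning and Zhao, 2022). In our model the relevant order is $k=s+1$. At the other extreme, a correct parametric model for the regressions themselves permits faster rates (Hu, Kallus and Mao, 2022).

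Our tools come from functional estimation. The threshold $d=4s$ and second-order U-statistics are classical for quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2008, 2009). Our bias correction is related to the twicing kernels of Newey, Hsieh and Robins (2004). Kennedy et al. (2024) and Hou and Li (2026) localize second-order statistics to estimate a treatment effect at a point. Their nuisance bias is additive and comes from an unknown propensity. Ours is multiplicative and remains when the propensity is known, which leads to different rates.

Our lower bound uses random-sign bumps whose squares sum to one, as in Aronow and Lopatto (2026). It conditions on a sparse design, in the spirit of Shen et al. (2020). The new step is to modulate the amplitude of the bumps so that they conceal a shift of the decision boundary.

## 2 The Surrogate-Loss Reduction and the Model It Implies

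The doubly robust score and the surrogate risk are

$$
\psi=2\tau(X)+\frac{T(Y-\mu_T(X))}{e_T(X)},\qquad L(g)=\mathbb E\big[|\psi|\,l(g(X),\operatorname{sign}\psi)\big],
$$

where $l(g,y)=2\log(1+e^g)-(y+1)g$. The following is the specification assumption of Bennett and Kallus for this score.

**Assumption 2 (Correct Specification).** For some $\theta^*=\lambda^*\eta^*\in\Theta$, the function $g_{\theta^*}$ minimizes $L$ over all measurable functions.

Let $\mathcal M$ be the set of distributions satisfying Assumptions 1 and 2. Write $\mathrm{Regret}_L(\theta)=L(g_\theta)-L(g_{\theta^*})$ and $F(g)=\tanh(g/2)$.

**Lemma 1.** *Under Assumption 1, Assumption 2 is equivalent to*

$$
\tau=V\,F(g_{\theta^*})\quad\text{a.e.},\qquad\text{where }V=1-m\tilde m\ge\tfrac7{16}.\tag{1}
$$

*In that case, for all $\theta=\lambda\eta\in\Theta$,*

$$
\mathrm{Regret}_L(\theta)\asymp\|\theta-\theta^*\|^2,\qquad \mathrm{Regret}_J(\theta)\le C\|\eta-\eta^*\|^2.
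$$

So the treatment effect is a parametric function times an unknown scale $V$, which is quadratic in the regressions. In a fair-coin trial, $V=1-m^2=\operatorname{Var}(Y\mid X)$.

## 3 The Minimax Regret of the Surrogate-Loss Reduction

This section states the main result and compares it with parameter estimation and with loss minimization. All proofs are in the appendix.

### 3.1 The Three Regimes

**Theorem 1 (Minimax Regret Under Correct Specification).** *For every $s>0$ and $d\ge1$,*

$$
\inf_{\hat\pi}\sup_{P\in\mathcal M}\mathbb E_P[\mathrm{Regret}_J(\hat\pi)]\asymp r_n^2,\qquad
r_n^2:=\begin{cases}
n^{-1},& d\le4s,\\[2pt]
n^{-\frac{2d+12s}{3d+8s}},&4s<d\le4s+5,\\[2pt]
n^{-\frac{(2+2s)d+6s}{(3+2s)d+4s}},&d>4s+5.
\end{cases}
$$

*The lower bound holds already when $X$ is uniform and $e_1=1/2$.*

To see where the exponents come from, suppose that we enforce (1) within distance $h$ of the boundary. Suppose also that we estimate $V$ from pairs of observations within distance $b$ of each other. Our estimate of the boundary will have

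$$
\text{variance}\approx\frac1{nh}+\frac{h}{n^2b^d},\qquad \text{bias}\approx h\,b^s\min(b,h)^s.
$$

The factor $h$ in the bias appears because errors in $V$ are multiplied by $F(g_{\theta^*})$, which vanishes on the boundary. For $d\le4s$ no localization is needed. For $d>4s$ the terms balance at

$$
h=\frac1{nr_n^2}=:n^{-\gamma},\qquad b=(h^2/n)^{1/d}.\tag{2}
$$

The two bandwidths cross exactly at $d=4s+5$.

The regret exponent always exceeds the smoothed maximum score exponent $(2+2s)/(3+2s)$, and tends to it as $d\to\infty$. As $s\to0$ it tends to the cube-root exponent $2/3$.

### 3.2 Comparison with Parameter Estimation

**Theorem 2 (Minimax Surrogate Regret).** *Let $\delta_n=\max\{n^{-1/2},n^{-4s/(4s+d)}\}$. Over estimators with values in $\Theta$,*

$$
\inf_{\hat\theta}\sup_{P\in\mathcal M}\mathbb E_P\|\hat\theta-\theta^*\|^2\ \asymp\ \inf_{\hat\theta}\sup_{P\in\mathcal M}\mathbb E_P[\mathrm{Regret}_L(\hat\theta)]\ \asymp\ \delta_n^2.
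$$

For $d>4s$, the rate $r_n$ is polynomially smaller than $\delta_n$. Bounding the true regret by a multiple of the surrogate regret therefore cannot give the optimal rate, whatever the algorithm.

### 3.3 Comparison with Empirical Loss Minimization

Consider the standard method. We fit $\hat\mu_t:\mathcal X\to[-1,1]$ on a separate sample of size $n$ and plug it into $\psi$ with the true propensity. Then $\hat\theta^{\mathrm{ERM}}$ minimizes the empirical surrogate loss over $\Theta$.

**Theorem 3 (Suboptimality of the Plug-In Reduction).** *If $d>4s$, then for every method of fitting $\hat\mu_t$,*

$$
\sup_{P\in\mathcal M}\mathbb E_P[\mathrm{Regret}_J(\hat\theta^{\mathrm{ERM}})]\ge c\,n^{-4s/d}.
$$

*This holds already when $X$ is uniform and $e_1=1/2$.*

This bound is polynomially larger than $\delta_n^2$. For $d>6s$ it is even larger than $n^{-2/3}$, although the surrogate is correctly specified and the score is conditionally unbiased. The table lists the exponents of $1/n$ for Lipschitz regressions ($s=1$).

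| | $d=6$ | $d=9$ | $d=20$ |
|---|---|---|---|
| Minimax regret | 0.923 | 0.857 | 0.827 |
| Smoothed maximum score benchmark | 0.800 | 0.800 | 0.800 |
| Minimax surrogate regret | 0.800 | 0.615 | 0.333 |
| Regret of plug-in ERM, at best | 0.667 | 0.444 | 0.200 |

## 4 Minimax Policy Learning Reductions

We now construct learners that attain these rates. They use fixed approximations $\hat f,\hat e_t$ of the design, with $|f/\hat f-1|\le\varepsilon$ and $|e_t/\hat e_t-1|\le\varepsilon$. A known design is the case $\varepsilon=0$.

### 4.1 Second-Order Moment Estimates

Let $K$ be a bounded even kernel supported in $[-1,1]$, with $\int K=1$ and $\int z^jK(z)\,dz=0$ for $1\le j\le\lceil s\rceil$. For $b\le1/2$ put $K_b(x)=\prod_j b^{-1}K(x_j/b)$. Define

$$
A=\frac{Y}{2\hat f(X)\hat e_T(X)},\qquad B=\frac{Y\hat e_{-T}(X)}{\hat f(X)\hat e_T(X)}.
$$

For a bounded critic function $\phi$ supported in $\mathcal B=\{\|x\|\le1/2\}$, let

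$$
\Gamma_\phi(x,x')=(\phi(x)+\phi(x'))K_b(x-x')-\int\phi(u)K_b(u-x)K_b(u-x')\,du.
$$

From $N$ observations, we estimate $\int\phi\tau$ and $\int\phi V$ by

$$
\hat\tau(\phi)=\frac1N\sum_iT_iA_i\phi(X_i),\qquad
\hat V_b(\phi)=\int\phi-\frac1{N(N-1)}\sum_{i\ne j}A_iB_j\Gamma_\phi(X_i,X_j).
$$

Vector and matrix critics are handled entrywise.

### 4.2 GlobalGMM Policy Learner

Let $\phi(x)=(1,x)\mathbb 1\{x\in\mathcal B\}$ and $b_0=n^{-2/(4s+d)}$. GlobalGMM returns a minimizer over $\Theta$ of $\|\hat M(\theta)\|$, where

$$
\hat M(\theta)=\hat\tau(\phi)-\hat V_{b_0}(\phi F(g_\theta)).
$$

### 4.3 LocalGMM Policy Learner

Suppose $d>4s$ and take $h,b,\gamma$ from (2). Put

$$
\xi=\min\Big\{\frac{2s}{4s+d},\ \gamma,\ \frac{1-3\gamma}2\Big\}>0,\qquad k_*=\lceil1/\xi\rceil.
$$

Form $3k_*-1$ disjoint folds of size $\lfloor n/(3k_*)\rfloor$. Their number does not depend on $n$.

Run GlobalGMM on each of the first $2k_*-1$ folds. Let $\hat\lambda\eta^{(0)}$ be a nearest point of $\Theta$ to the coordinatewise median of the results, and let

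$$
\mathcal N_0=\{\eta\in\mathcal N:\|\eta-\eta^{(0)}\|\le n^{-\xi}\}.
$$

Starting from $\eta^{(0)}$, use each remaining fold once to update the current boundary $\eta$, as follows.

1. Let $z=g_\eta(x)$, and let $w$ be the coordinates of $x$ in an orthonormal basis of $\eta_{1:d}^\perp$. Put $q=(1,w)$ and
$$\phi(x)=h^{-1}K(z/h)\,\mathbb 1\{\|w\|\le\tfrac18\}\,q.$$
2. Compute $S=\hat\tau(\phi)-\hat V_b(\phi F(\hat\lambda z))$.
3. Let $\hat H$ be the Frobenius projection of $\hat V_b(\phi q^\top)$ onto the symmetric matrices whose eigenvalues are all at least $c_0=\frac14\lambda_{\min}\big(\int_{\|w\|\le1/8}qq^\top dw\big)$.
4. Put $\hat\beta=2\hat\lambda^{-1}\hat H^{-1}S$. Replace $\eta$ by a nearest point of $\mathcal N_0$ to the coefficient vector of the affine function $x\mapsto z+\hat\beta^\top q$.

LocalGMM returns the last iterate. When $d=1$ there is no $w$, so $q=1$ and $c_0=1/4$. Bases and ties are settled by fixed measurable rules.

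**Theorem 4 (Upper Bounds).** *Suppose $\varepsilon\le\Lambda r_n$. Uniformly over $\mathcal M$, GlobalGMM satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le C\delta_n^2$. If $d>4s$, LocalGMM satisfies $\mathbb E\|\hat\eta-\eta^*\|^2\le Cr_n^2$.*

For $d>4s$ the tolerance $r_n$ is polynomially larger than $n^{-1/2}$. It can therefore be met by nonparametric estimates from a separate fold when the covariate density and propensity are sufficiently smooth.

## 5 Conclusion

We determined the minimax regret that a correctly specified doubly robust reduction permits when its score is unknown. The parametric rate is attainable exactly when $d\le4s$. Beyond that point the assumption still gives a polynomial gain over boundary smoothing. Plug-in loss minimization misses this gain, and so does any analysis that bounds regret by surrogate regret.

Our upper bounds assume binary outcomes, linear policies, known smoothness and an accurately estimated design. We have not determined the rates for continuous outcomes or rough unknown designs, and we have not studied finite-sample performance.

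## References

- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Bennett, A. and Kallus, N. (2020). Efficient policy learning from surrogate-loss classification reductions. arXiv:2002.05153.
- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*.
- Fang, Y., Ridder, G. and Xie, H. (2025). Improving on a lottery: Efficient estimation of optimal assignment rules. arXiv:2512.19230.
- Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Annals of Statistics*.
- Horowitz, J. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*.
- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.
- Hu, Y., Kallus, N. and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*.
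- Jiang, B., Song, R., Li, J. and Zeng, D. (2019). Entropy learning for dynamic treatment regimes. *Statistica Sinica*.
- Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? *Econometrica*.
- Liang, M., Choi, Y.-G., Ning, Y., Smith, M. and Zhao, Y.-Q. (2022). Estimation and inference on high-dimensional individualized treatment rule in observational data using split-and-pooled de-correlated score. *JMLR*.
- Newey, W., Hsieh, F. and Robins, J. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
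- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*.
- Wu, Y. and Wang, L. (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. *Biometrics*.
- Zhao, Y., Zeng, D., Rush, A. and Kosorok, M. (2012). Estimating individualized treatment rules using outcome weighted learning. *JASA*.
- Zhao, Y.-Q., Laber, E., Ning, Y., Saha, S. and Sands, B. (2019). Efficient augmentation and relaxation learning for individualized treatment rules using observational data. *JMLR*.

## Appendix A. Omitted Proofs

We use three elementary facts. First, on any convex domain, $\|G_1G_2\|_s\le C\|G_1\|_s\|G_2\|_s$ with $C=C(s,d)$. Second, if $a\le1$ and all derivatives of $G$ of each order $j\le\lceil s\rceil$ are bounded by $a^{s-j}$, then $\|G\|_s\le C$. Third, for smooth $G$ on $Q=[-2,2]^{d+1}\supset\Theta$,

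$$
\sup_Q|G|\le C\sum_{\alpha\in\{0,1\}^{d+1}}\int_Q|\partial^\alpha G|.\tag{3}
$$

This follows by applying the fundamental theorem of calculus in each coordinate.

### A.1 Preliminary Lemmas

**Proof of Lemma 1.** Checking $T=\pm1$ gives $\psi=T(Y-\tilde m)/e_T$. Since $|Y|=1>|\tilde m|$, we have $|\psi|=(1-Y\tilde m)/e_T$. Hence $\mathbb E[\psi\mid X]=2\tau$ and $\mathbb E[|\psi|\mid X]=2V$.

As $\partial_gl(g,y)=F(g)-y$, the conditional surrogate risk is strictly convex in $g$, with derivative $2(VF(g)-\tau)$. This proves (1). The map $\theta\mapsto L(g_\theta)$ then has zero gradient at $\theta^*$, and its Hessian lies between $cI$ and $CI$ on $Q$. This gives the first regret relation.

If the policies $\eta$ and $\eta^*$ disagree at $x$, then $|g_{\eta^*}(x)|\le C\|\eta-\eta^*\|$. Both the probability of this slab and the size of $\tau$ on it are $O(\|\eta-\eta^*\|)$. ∎

**Lemma 2.** *Let $\varepsilon\le1/2$ and $D_b=(m-K_b*m)(\tilde m-K_b*\tilde m)$. On $\mathcal B$ we have $\|D_b\|_\infty\le Cb^{2s}$ and $\|D_b\|_s\le Cb^s$. Moreover,*

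$$
\begin{aligned}
\mathbb E\hat\tau(\phi)&=\int\phi\tau+O(\varepsilon\|\phi\|_1),&\operatorname{Var}\hat\tau(\phi)&\le C\|\phi\|_2^2/N,\\
\mathbb E\hat V_b(\phi)&=\int\phi(V+D_b)+O(\varepsilon\|\phi\|_1),&\operatorname{Var}\hat V_b(\phi)&\le C\|\phi\|_2^2\Big(\frac1N+\frac1{N^2b^d}\Big).
\end{aligned}
$$

**Proof.** Let $R$ be either factor of $D_b$. Taylor expansion and the vanishing moments of $K$ give $|\partial^\alpha R|\le Cb^{s-|\alpha|}$ for $|\alpha|\le\ell$. Also $\|R\|_s\le C$. Thus $u\mapsto b^{-s}R(bu)$ has bounded Hölder norm on $\mathcal B/b$. So does the product of the two rescaled factors, and undoing the scaling gives both bounds on $D_b$.

The variables $A,B$ are bounded. Up to uniform errors $O(\varepsilon)$,

$$
f\,\mathbb E[TA\mid X]=\tau,\qquad f\,\mathbb E[A\mid X]=m,\qquad f\,\mathbb E[B\mid X]=\tilde m.
$$

This proves the claims for $\hat\tau$. The kernel $\Gamma_\phi$ is symmetric and supported in $\mathcal X^2$, and

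$$
\iint m(x)\tilde m(x')\Gamma_\phi
=\int\phi\,\big[m(K_b*\tilde m)+\tilde m(K_b*m)-(K_b*m)(K_b*\tilde m)\big]
=\int\phi\,(m\tilde m-D_b).
$$

Next, $\int|\Gamma_\phi(\cdot,x')|\,dx'\le C(|\phi|+|\phi|*|K_b|)$. This function has $L_1$ norm $O(\|\phi\|_1)$, which gives the mean of $\hat V_b$. It has $L_2$ norm $O(\|\phi\|_2)$, which bounds the first-order term in Hoeffding's variance decomposition.

For the second-order term it suffices that $\|\Gamma_\phi\|_2^2\le Cb^{-d}\|\phi\|_2^2$. This is immediate for the first part of $\Gamma_\phi$. By Cauchy–Schwarz, the square of the integral part is at most

$$
\|K_b\|_1\int\phi(u)^2|K_b(u-x)|K_b(u-x')^2\,du.
$$

Integrating over $x$ and $x'$ completes the proof. ∎

**Lemma 3.** *Let $d>4s$, take $h,b$ from (2), and put $a=\min(b,h)$. Then $0<\gamma<1/3$,*

$$
hb^sa^s=r_n,\qquad\text{and}\qquad h^{1+s}\delta_n\le r_n\le\delta_n.
$$

**Proof.** For $d\le4s+5$ we have $h=n^{-(d-4s)/p}$ and $b=n^{-5/p}$ with $p=3d+8s$, so $a=b$. Otherwise $h=n^{-(d-2s)/p}$ and $b=n^{-(5+2s)/p}$ with $p=(3+2s)d+4s$, so $a=h$. Substitution gives the first two claims.

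Since $a\le b$, we have $hb^{2s}\ge r_n$. In terms of exponents this says $\gamma\le(d-4s)/(3d+8s)$. The right side is less than $(d-4s)/(d+4s)$, so $r_n$ is polynomially smaller than $\delta_n$.

The same inequality gives $n^2b^{d+4s}=n(hb^{2s})^2\ge1/h\ge1$, so $b^{2s}\ge\delta_n$. Finally, $a\ge bh$ gives $r_n\ge h^{1+s}b^{2s}$. ∎

### A.2 Upper Bounds

**Proof of Theorem 4.** *GlobalGMM.* Let $M(\theta)=\int\phi\,(\tau-VF(g_\theta))$. By (1), $M(\theta^*)=0$. Since $V$ and $F'$ are bounded below on the relevant ranges,

$$
(\theta^*-\theta)^\top M(\theta)\ge c\int_{\mathcal B}(g_{\theta^*}-g_\theta)^2\ge c\|\theta-\theta^*\|^2.
$$

Therefore $c\|\hat\theta-\theta^*\|\le\|M(\hat\theta)\|\le2\sup_Q\|\hat M-M\|$.

As $\hat V_{b_0}$ is linear in its critic, Lemma 2 applies to each derivative in (3). Uniformly in $\theta$,

$$
\mathbb E\|\partial^\alpha(\hat M-M)(\theta)\|^2\le C\big(b_0^{4s}+\varepsilon^2+n^{-1}+n^{-2}b_0^{-d}\big)\le C\delta_n^2.
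$$

Now (3) and Cauchy–Schwarz give the claim.

*The pilot of LocalGMM.* Passing to a nearest point of a set that contains the truth at most doubles the error. Also, $\theta\mapsto(\lambda,\eta)$ is Lipschitz on $\Theta$. The squared error of the median is at most the sum of the squared errors of the folds, so $\mathbb E|\hat\lambda-\lambda^*|^2\le C\delta_n^2$.

By Markov's inequality, each fold errs by more than $cn^{-\xi}$ with probability at most $C\delta_n^2n^{2\xi}\le Cn^{-2\xi}$. A coordinate of the median errs by this much only if at least $k_*$ independent folds do. Hence the event

$$
\mathcal E=\{|\hat\lambda-\lambda^*|+\|\eta^{(0)}-\eta^*\|\le n^{-\xi}\}
$$

fails with probability $O(1/n)$. On $\mathcal E$ we have $\eta^*\in\mathcal N_0$.

*One update.* Condition on the earlier folds and suppose $\mathcal E$ holds. Let $\Delta=\|\eta-\eta^*\|\le2n^{-\xi}$. In the current coordinates,

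$$
g_{\eta^*}=(\eta_{1:d}^\top\eta^*_{1:d})\,z+\beta^\top q,\qquad |1-\eta_{1:d}^\top\eta^*_{1:d}|\le\Delta^2/2,\qquad\|\beta\|\le C\Delta.
$$

The critic $\phi$ is supported in $\mathcal B\cap\{|z|\le h\}$, with $\|\phi\|_1\le C$ and $\|\phi\|_2^2\le C/h$. On its support,

$$
F(g_{\theta^*})=F(\lambda^*z)+\tfrac12\lambda^*\beta^\top q+O(\Delta^2+h^2\Delta).
$$

Put $H=\int\phi q^\top V$. By (1) and Lemma 2,

$$
\mathbb ES=\tfrac12\lambda^*H\beta+\int\phi V\,[F(\lambda^*z)-F(\hat\lambda z)]-\int\phi D_bF(\hat\lambda z)+O(n^{-\xi}\Delta+\varepsilon).\tag{4}
$$

For any function $G$ on $\mathcal B$,

$$
\Big\|\int\phi\,zG\Big\|\le C\min\{h\|G\|_\infty,\ h^{1+s}\|G\|_s\}.\tag{5}
$$

The first bound is immediate. For the second, expand $G$ in $z$ about $0$ to order $\ell$, and note that $K$ annihilates $z,\dots,z^{\ell+1}$.

The function $F(\lambda z)/z$ is smooth in $(\lambda,z)$. So by (5), the first integral in (4) is $O(h^{1+s}|\hat\lambda-\lambda^*|)$. By (5) and Lemmas 2 and 3, the second is at most $C\min\{hb^{2s},h^{1+s}b^s\}=Cr_n$ in norm.

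Since $\|\phi F(\hat\lambda z)\|_2^2\le Ch$ and $nb^d=h^2$, Lemma 2 also gives

$$
\mathbb E\|S-\mathbb ES\|^2\le C\Big(\frac1{nh}+\frac{h}{n^2b^d}\Big)\le Cr_n^2.
$$

Next, $H=\int_{\|w\|\le1/8}qq^\top V|_{z=0}\,dw+O(h^{\min(s,1)})$. As $V\ge7/16$, we get $H\succeq c_0I$. Projection onto a closed convex set containing $H$ does not increase the error, so

$$
\mathbb E\|\hat H-H\|^2\le C\big(b^{4s}+\varepsilon^2+(nh^3)^{-1}\big)\le Cn^{-2\xi},
$$

where we used $b\le n^{-1/d}$. We insert these bounds into

$$
\hat\beta-\beta=\hat\lambda^{-1}\hat H^{-1}\big[(2S-\lambda^*H\beta)+(\lambda^*H-\hat\lambda\hat H)\beta\big].
$$

The next iterate $\eta^+$ satisfies $\|\eta^+-\eta^*\|\le C(\|\hat\beta-\beta\|+\Delta^2)$. Thus, conditionally,

$$
\mathbb E\|\eta^+-\eta^*\|^2\le C\big(r_n^2+h^{2+2s}|\hat\lambda-\lambda^*|^2+n^{-2\xi}\Delta^2\big).
$$

*Iteration.* Let $u_k=\mathbb E[\|\eta^{(k)}-\eta^*\|^2\mathbb 1_{\mathcal E}]$. Taking expectations and using Lemma 3 gives $u_k\le Cr_n^2+Cn^{-2\xi}u_{k-1}$. Hence $u_{k_*}\le Cr_n^2$. The complement of $\mathcal E$ contributes $O(1/n)$. ∎

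### A.3 Lower Bounds

From now on $X$ is uniform and $e_1=1/2$, so $\tilde m=m$. Write $\langle G\rangle=2^{-d}\int_{\mathcal X}G$, and let $x_1$ denote the first coordinate of $x$.

Call $m$ *admissible* if $\|m\|_s\le1/8$. For admissible $m$ and $g=g_\theta$ with $\theta\in\Theta$ and $|g|\le9/8$, define $P_{m,g}$ by

$$
\mu_t=m+t(1-m^2)F(g).
$$

Then $|\mu_t|\le11/16$. By Lemma 1, $P_{m,g}\in\mathcal M$ with $\theta^*=\theta$, provided $\Lambda_0(s,d)$ is large enough.

Choose a smooth $\Psi$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\Psi(u-k)^2=1$. To construct one, divide a bump that is positive on $(-1,1)^d$ by the root of the sum of squares of its translates. For independent uniform signs $\epsilon_k$, let

$$
W(x)=\sum_k\epsilon_k\Psi(x/b-k).
$$

Then $\mathbb EW(x)=0$, $\mathbb EW(x)^2=1$, and $|\partial^\alpha W|\le Cb^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$.

**Lemma 4.** *Let $g^0,g^1$ be as above with $|g^1-g^0|\le r$, and write $F_\nu=F(g^\nu)$. Let $0<\rho<1$, let $\omega$ be a function with $|\omega|\le\rho^2/2$, and put*

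$$
\rho_1=\rho,\qquad\rho_0=\big(\rho^2-(1-\rho^2)\omega\big)^{1/2}.
$$

*Suppose $\rho_0W$ and $\rho_1W$ are admissible for all signs. Let $\mathbb P_\nu$ be the average over the signs of $P^{\otimes n}_{\rho_\nu W,g^\nu}$. If $nb^d$ is below a constant depending only on $d$, the squared Hellinger distance satisfies*

$$
\mathrm{Hel}^2(\mathbb P_0,\mathbb P_1)\le Cn\big\langle(F_1-(1+\omega)F_0)^2\big\rangle+Cn^2b^d\big(\langle\omega^2\rangle+r^2\big).
$$

**Proof.** The contexts have the same law under both mixtures, so we condition on them. Join $i$ and $j$ when $\|X_i-X_j\|_\infty\le2b$. Different connected components involve disjoint sets of signs. Each conditional mixture is therefore a product over components.

Given the signs, the density of $(T_i,Y_i)$ at $(t,y)$, relative to the uniform law, is $1+y\mu_t(X_i)=\bar p_{\nu i}+Z_{\nu i}$. With all functions evaluated at $X_i$,

$$
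\bar p_{\nu i}=1+ty(1-\rho_\nu^2)F_\nu,\qquad Z_{\nu i}=y\rho_\nu W-ty\rho_\nu^2F_\nu(W^2-1).
$$

Both $\bar p_{\nu i}$ and $\bar p_{\nu i}+Z_{\nu i}$ lie in $[1/4,2]$. The term $Z_{\nu i}$ has mean zero over the signs, and $|Z_{\nu i}|\le C\rho$.

Put $u_i=|F_1-(1+\omega)F_0|(X_i)$ and $v_i=|\omega(X_i)|+r$. Since $1-\rho_0^2=(1-\rho^2)(1+\omega)$ and $\rho|\rho_0-\rho|\le|\omega|$, we have

$$
|\bar p_{1i}-\bar p_{0i}|\le u_i,\qquad\rho\,|Z_{1i}-Z_{0i}|\le Cv_i.
$$

On a component $I$ of size $k$, the mixture density is $p_\nu=\mathbb E_\epsilon\prod_{i\in I}(\bar p_{\nu i}+Z_{\nu i})\ge4^{-k}$. We telescope $p_1-p_0$ by changing one factor at a time. At step $i$, the change in $\bar p$ contributes at most $2^ku_i$.

The change in $Z$ has mean zero. In its contribution we may therefore subtract, from the product of the other $k-1$ factors, the product of their means. This difference is at most $C(k-1)2^k\rho$ in absolute value. Hence

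$$
|p_1-p_0|\le C2^k\sum_{i\in I}\big(u_i+(k-1)v_i\big).
$$

The squared Hellinger distance on $I$ is then at most

$$
4^k\sup|p_1-p_0|^2\le C\,32^k\sum_{i\in I}\big(u_i^2+\mathbb 1\{k\ge2\}v_i^2\big).
$$

Let $k_i$ be the size of the component of $i$. Squared Hellinger distance is subadditive over products, so

$$
\mathrm{Hel}^2(\mathbb P_0,\mathbb P_1)\le C\sum_i\mathbb E\big[32^{k_i}(u_i^2+\mathbb 1\{k_i\ge2\}v_i^2)\big].
$$

If $k_i\ge k$, the graph contains a tree on $i$ and $k-1$ other vertices. Given $X_i$, a fixed such tree is present with probability at most $(2b)^{d(k-1)}$. By Cayley's formula,

$$
P(k_i\ge k\mid X_i)\le\binom{n-1}{k-1}k^{k-2}(2b)^{d(k-1)}\le e^k\big(n(2b)^d\big)^{k-1}.
$$

If $32e\,n(2b)^d\le1/2$, summing over $k$ gives $\mathbb E[32^{k_i}\mid X_i]\le C$ and $\mathbb E[32^{k_i}\mathbb 1\{k_i\ge2\}\mid X_i]\le Cnb^d$. The claim follows. ∎

We apply this lemma through Le Cam's inequality. If nonnegative losses satisfy $R_0+R_1\ge\Delta$ for every decision, then every procedure has

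$$
\mathbb E_0R_0+\mathbb E_1R_1\ge\Delta\,\big(1-\mathrm{Hel}(\mathbb P_0,\mathbb P_1)\big).\tag{6}
$$

**Proof of Theorem 1.** The upper bound follows from Theorem 4 and Lemma 1, using GlobalGMM when $d\le4s$ and LocalGMM otherwise.

For the lower bound, take $g^0=x_1$ and $g^1=x_1-r$ with $r=\kappa^3r_n$. Here $\kappa$ is a small constant, and the constants $C$ below do not depend on it. Under any $P_{m,g^\nu}$,

$$
\mathrm{Regret}_J(\pi)\ge R_\nu(\pi):=\big\langle|F_\nu|\,\mathbb 1\{\pi\ne\operatorname{sign}F_\nu\}\big\rangle.
$$

The functions $F_0,F_1$ have opposite signs on $\{0<x_1<r\}$, so $R_0(\pi)+R_1(\pi)\ge cr^2$ for every $\pi$. By (6), it remains to make the two hypotheses close.

If $d\le4s$, take $m=0$ under both. Then $\mathrm{Hel}^2\le Cnr^2=C\kappa^6$.

If $d>4s$, take $h,b,a$ as in Lemma 3. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and equal to $1$ outside $[-2,2]$. Put

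$$
\rho=\kappa b^s,\qquad\omega=\chi(x_1/h)\,\frac{F_1-F_0}{F_0}.
$$

We first check admissibility. The function $x_1(F_1-F_0)/F_0$ and its derivatives are $O(r)$. Hence $|\omega|\le Cr/\max(|x_1|,h)$, and for $0\le j\le\lceil s\rceil$,

$$
|\omega^{(j)}|/\rho^2\le Crh^{-1-j}/\rho^2=C\kappa(a/b)^sh^{-j}.
$$

For small $\kappa$ this gives $|\omega|\le\rho^2/2$. The chain rule, applied to $\rho_0=\rho\sqrt{1-(1-\rho^2)\omega/\rho^2}$, then gives

$$
|(\rho_0-\rho)^{(j)}|\le C\kappa^2a^sh^{-j}.
$$

Since $a\le h$ and $a\le b$, the derivatives of order $j$ of $(\rho_0-\rho)W$ are at most $C\kappa^2a^{s-j}$. Those of $\rho W$ are at most $C\kappa b^{s-j}$. So both $\rho_\nu W$ are admissible for small $\kappa$.

Now $F_1-(1+\omega)F_0=(1-\chi(x_1/h))(F_1-F_0)$ is bounded by $r$ and vanishes for $|x_1|\ge2h$. Also $\langle\omega^2\rangle\le Cr^2/h$ and $nb^d=h^2\to0$. Lemma 4 yields

$$
\mathrm{Hel}^2\le Cnr^2h+Cnh^2\cdot r^2/h\le C\kappa^6.
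$$

In both cases, choosing $\kappa$ small completes the proof. ∎

**Proof of Theorem 2.** By Lemma 1 the two losses are equivalent, and Theorem 4 gives the upper bound. For $d\le4s$, the pair with $m=0$ above gives the lower bound.

For $d>4s$, take

$$
b=b_0,\quad\rho=\kappa b^s,\quad r=\kappa^3b^{2s},\quad g^0=x_1,\quad g^1=(1+r)x_1,\quad\omega=F_1/F_0-1.
$$

The function $\omega$ extends smoothly across $x_1=0$, and it and its derivatives are $O(r)$. Admissibility follows as before, with $h=1$ and $a=b$. We have $nb^d\to0$, and the first term in Lemma 4 vanishes. So $\mathrm{Hel}^2\le Cn^2b^dr^2=C\kappa^6$. The two parameters are $r=\kappa^3\delta_n$ apart, and (6) concludes. ∎

**Proof of Theorem 3.** Let $b=(\kappa/n)^{1/d}$ for a small constant $\kappa$. Draw the signs of $W$ and use $P_{m,g}$ with $g=x_1$ and $m=\rho(2+x_1)W$. Here $\rho=c_1b^s$, and $c_1(s,d)$ is small enough that $m$ is admissible. Expectations below include the signs.

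Let $\hat m=(\hat\mu_1+\hat\mu_{-1})/2$. Then $\hat\psi=2T(Y-\hat m)$ and $|\hat\psi|=2(1-Y\hat m)$. Half the derivative of the empirical loss in the intercept is

$$
\frac1n\sum_i\big[(1-Y_i\hat m(X_i))F(g_\theta(X_i))-T_i(Y_i-\hat m(X_i))\big].
$$

Given the signs and $\hat m$, its mean is $\langle(1-m\hat m)F(g_\theta)-(1-m^2)F(x_1)\rangle$. Let $U_1$ be its largest absolute deviation from this mean over $\theta\in Q$. By (3), $\mathbb EU_1\le Cn^{-1/2}$.

Let $U_2=\sup_Q|\langle m\hat mF(g_\theta)\rangle|$, and write $\hat\theta$ for the ERM. We claim that

$$
\langle m^2F(x_1)\rangle\le|\hat\theta_0|/2+U_1+U_2.\tag{7}
$$

If $|\hat\theta_0|\ge1/16$, this follows from $|m|\le1/8$. Otherwise the intercept constraint in $\Theta$ is slack, so the derivative above vanishes at $\hat\theta$. By symmetry, $\langle F(x_1)\rangle=0$ and $|\langle F(g_\theta)\rangle|\le|\theta_0|/2$. This proves (7).

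The left side of (7) has expectation $4\rho^2\langle x_1F(x_1)\rangle=c\rho^2$. To bound $U_2$ we use the information argument of Russo and Zou (2016). The mutual information $\mathcal I$ between the signs and the nuisance sample satisfies

$$
\mathcal I\le n\max_\epsilon\mathrm{KL}(P_{m,g}\,\|\,P_{0,g})\le Cn\rho^2.
$$

Let $G$ be a function computed from that sample, with $|G|\le C$. Then $Z=\langle mG\rangle$ is a linear combination of $O(b^{-d})$ signs, with coefficients $O(\rho b^d)$ determined by $G$. If the signs were independent of the sample, we would have $\mathbb Ee^{u|Z|}\le2e^{Cu^2\rho^2b^d}$ for $u>0$. The Donsker–Varadhan inequality therefore gives

$$
u\,\mathbb E|Z|\le\mathcal I+\log2+Cu^2\rho^2b^d.
$$

Optimizing over $u$ and using $n\rho^2\to\infty$, we get $\mathbb E|Z|\le C\rho^2\sqrt{nb^d}=C\sqrt\kappa\,\rho^2$. Taking $G=\hat m\,\partial_\theta^\alpha F(g_\theta)$ and applying (3) gives $\mathbb EU_2\le C\sqrt\kappa\,\rho^2$.

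Fix $\kappa$ small. Since $d>4s$, we have $\rho^2\asymp n^{-2s/d}\gg n^{-1/2}$, so (7) yields $\mathbb E|\hat\theta_0|\ge c\rho^2$.

Finally, the learned policy is constant on the symmetric slab $\mathcal S=\{x:|\hat\theta_{1:d}^\top x|<|\hat\theta_0|\}$, and $\langle\mathbb 1_{\mathcal S}\rangle\ge c|\hat\theta_0|$. For almost every $x\in\mathcal S$ the policy errs at $x$ or at $-x$. Thus

$$
\mathrm{Regret}_J(\hat\theta)\ge c\,\langle|x_1|\mathbb 1_{\mathcal S}\rangle\ge c\,\langle\mathbb 1_{\mathcal S}\rangle^2\ge c\,\hat\theta_0^2.
$$

By Jensen's inequality, the expected regret is at least $c\rho^4\asymp n^{-4s/d}$. ∎
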